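# Privacy-preserving distributed optimization on directed networks: the exact high-dimensional minimax error of sum-private first-order methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of the average of $n$ cost functions over a fixed strongly connected directed graph, where each cost is $L$-smooth and the average is $\mu$-strongly convex, $\mu<L$. An algorithm is sum-private if what an agent observes depends on the other costs only through their sums over the parts into which that agent's removal splits the network. For every such graph with $n\ge4$ and every number of rounds, we determine the smallest worst-case distance to the minimizer that a sum-private first-order algorithm can guarantee in high dimension, when messages are unrestricted and random keys may be exchanged beforehand. The optimal linear rate per round is $(1-\sqrt{\mu/L})^{1/\lambda}$, where $\lambda$ is the maximum cycle mean of the distance matrix. It is attained by combining modular masks with an optimal gradient method. A variant sending one vector per link per round needs less than four times as many rounds. The main new ingredient is the lower bound, which is derived from the privacy requirement itself. On some graphs, it shows that sum-privacy multiplies the number of rounds by a factor of order at least $n^{1/3}$.

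**Keywords:** distributed optimization; privacy-preserving; state decomposition; directed graph; lower bound

## 1. Introduction

In distributed optimization, agents minimize a common objective of which each holds one term. Linearly convergent methods exist for both undirected and directed networks [1, 2]. Their messages, however, can expose the local cost functions.

Several remedies have been developed. Differential privacy adds noise at the expense of accuracy [3], and homomorphic encryption protects messages at the expense of computation [4]. The method of [5] hides the affine parts of the costs with correlated masks, and [6] hides gradients by randomizing the dynamics. For a single average, modular masks give perfect privacy on undirected graphs [7] and, in finite time, on directed graphs [8]. Optimal message and key sizes for a single sum on a complete network are determined in [9].

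State decomposition, introduced by Wang [10], splits a state into parts of which only some are exposed. Chen et al. [11] combined it with finite-time push-sum averaging and gradient descent. Xu, Saireke and Wang [12] replaced push-sum by an external input. Their Theorem 1 states exact averaging and linear convergence, with a contraction factor no better than $L/(L+\mu)$ per averaging phase. Their Theorem 2 states that an attacker who misses one neighbor or one link of an agent cannot bound that agent's input.

Faster methods are known when privacy is not required. Nesterov's method has been run over spanning trees [1] and with finite-time quantized averaging on digraphs [13]. For a single agent, the exact minimax error is known [14, 15]. Scaman et al. [1] proved that $\Omega(D\sqrt{L/\mu}\log(1/\varepsilon))$ rounds are needed on every undirected graph of diameter $D$ if only the *average* is $L$-smooth. Their construction uses local smoothness constants of order $nL$. When every cost is $L$-smooth, as in [12], that bound fails on some graphs (Section 4). These results therefore do not say how fast a private method can be on a given network. We answer this question for sum-privacy, which protects whole cost functions. Our contributions are as follows.

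1) Under the connectivity, convexity and smoothness assumptions of [12], we obtain the rate $(1-\sqrt{\mu/L})^{1/\lambda}$ per round, where $(D+1)/2\le\lambda\le D$ (Theorem 1). Over the entire run, curious agents and eavesdroppers learn at most the sums of the costs over the components that remain hidden from them (Theorem 2). The masks are those of [7, 8] and the gradient method is that of [14]. Unlike [12], we need an agent to send different messages on different links.

2) We prove that this algorithm is exactly minimax optimal among sum-private first-order algorithms in high dimension, for every strongly connected digraph with $n\ge4$ and every number of rounds (Theorem 3 and Corollary 1). The lower bound allows randomization, arbitrary messages, correlated keys and a small privacy error.

3) We deduce that sum-privacy can cost a factor polynomial in $n$ in communication rounds, even when every cost is strongly convex.

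Section 2 contains the preliminaries. Section 3 presents the algorithm and proves its convergence, privacy and optimality. Section 4 gives examples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbf e_j$ is the $j$th coordinate vector. A *frame* is a matrix with orthonormal columns. A function is $L$-smooth if its gradient is $L$-Lipschitz. Real arithmetic is exact.

## 2. Preliminaries

### 2.1. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ labeled agents. Agent $i$ has in-neighbors $\mathcal N_i^-$ and out-neighbors $\mathcal N_i^+$.

**Assumption 1.** *(Connectivity): $\mathcal G$ is strongly connected.*

Let $\operatorname{dist}(i,j)$ be the number of links on a shortest directed path from $i$ to $j$, and let $D$ be the largest such distance. A *component* always means a connected component with directions ignored. Agent $v$ is a *cut agent* if $\mathcal G-v$ has more than one component.

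A *chain* with $k$ steps is any sequence of agents $v_0,\dots,v_k$. Its *length* is $\sum_{l=1}^k\operatorname{dist}(v_{l-1},v_l)$. Let $t_k$ be the largest length of a chain with $k$ steps, and put
$$N(T)=\max\{k\ge0:\ t_k\le T\}.$$
A *cycle* is a chain with $p\ge1$ steps in which $v_p=v_0$ and $v_1,\dots,v_p$ are distinct. Let $\lambda$ be the largest length per step of a cycle. The relation between $t_k$ and $\lambda$ below is standard in max-plus algebra [16].

**Lemma 1.** *Under Assumption 1:*

*1) $t_k$ is strictly increasing, $k\lambda\le t_k\le k\lambda+nD$, and $(D+1)/2\le\lambda\le D$. If all links are bidirectional, then $t_k=kD$.*

*2) In a chain with $k\ge1$ steps and length $t_k$, consecutive agents are distinct and no agent is a cut agent.*

*Proof.* (1) Prepending a different agent lengthens a chain. Walking $k$ steps around an optimal cycle has length $k\lambda$ on average over the starting points, so $t_k\ge k\lambda$. Removing cycles from any chain one at a time leaves fewer than $n$ steps, which gives the upper bound. The remaining claims follow from $\operatorname{dist}\le D$ and by alternating between two agents at distance $D$.

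(2) Since $t_{k-1}<t_k$, deleting an entry must shorten the chain. Hence consecutive agents are distinct. Suppose $v_l$ is a cut agent. If $v_{l-1}$ and $v_{l+1}$ both exist and lie in different components of $\mathcal G-v_l$, then every path between them passes through $v_l$. Deleting $v_l$ then preserves the length, a contradiction. Otherwise, some component contains neither of them. Replacing $v_l$ by an agent of that component lengthens the chain, again a contradiction. □

### 2.2. Problem formulation

Agent $i$ holds a differentiable cost $f_i:\mathbb R^d\to\mathbb R$, and the agents solve
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{2.1}$$

**Assumption 2.** *(Strong convexity): $f$ is $\mu$-strongly convex, $\mu>0$.*

**Assumption 3.** *(Smoothness): Each $f_i$ is $L$-smooth, $L>\mu$.*

Write $q=\mu/L$ and let $x^*$ be the minimizer. Fix $R>0$. Let $\mathcal F$ be the class of instances $(f_1,\dots,f_n)$ satisfying Assumptions 2 and 3 with $\|x^*\|\le R$. Let $\mathcal F^+\subset\mathcal F$ be the subclass in which every $f_i$ is $\mu$-strongly convex.

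A *$T$-round first-order algorithm* operates as follows.

- At each time $t=0,\dots,T$, every agent reads the messages sent to it at time $t-1$, computes, and sends arbitrary messages on its outgoing links. The transmission that ends at time $t$ is round $t$.
- Agent $i$ accesses its cost only through queries returning $(f_i(x),\nabla f_i(x))$. It makes at most $Q$ queries in total, adaptively and possibly several at one time. At time $T$ it outputs $\hat x_i$.
- Each agent has a random seed, and its actions are measurable functions of its seed and of what it has received. The seeds may be correlated, but their joint law does not depend on the instance.

The algorithm may depend on $\mathcal G,\mu,L,R$ and $T$. Correlated seeds cover any exchange of keys that takes place before the costs are accessed.

### 2.3. State decomposition method

We decompose states in the compact group $\mathbb G=(\mathbb R/\Lambda\mathbb Z)^d$, where $\Lambda=3nLR$, following [7, 8]. Agent $i$ splits a state $g_i\in\mathbb R^d$ into independent uniform sub-states $r_{ij}\in\mathbb G$, one for each $j\in\mathcal N_i^+$, and the remainder $g_i-\sum_jr_{ij}$. It hands $r_{ij}$ to agent $j$ and later exposes
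$$m_i=g_i-\sum_{j\in\mathcal N_i^+}r_{ij}+\sum_{j\in\mathcal N_i^-}r_{ji}\in\mathbb G.\tag{2.2}$$
The $r_{ij}$ do not depend on $g_i$, so they can be sent before $g_i$ is known.

## 3. Main results

We first give the algorithm and its convergence and privacy analyses, and then prove the matching lower bound.

### 3.1. Privacy-preserving algorithm

We use the parameters of the Information-Theoretic Exact Method [14]. Set $A_0=0$ and
$$A_{k+1}=\frac{(1+q)A_k+2+2\sqrt{(1+A_k)(1+qA_k)}}{(1-q)^2},\qquad E_k(q)=\frac1{\sqrt{1+qA_k}},\tag{3.1}$$
$$\alpha_k=\frac{A_k}{(1-q)A_{k+1}},\qquad\gamma_k=\frac{(1-q)^2A_{k+1}-(1+q)A_k}{2(1+q+qA_k)}.$$
Note that $0\le\alpha_k\le1$, and that $E_k(q)$ is decreasing in $k$ and continuous in $q$.

**Algorithm 1** Private finite-time averaging, at agent $i$

1. **Input:** $g_i$. Fresh sub-states have already been exchanged.
2. Compute $m_i$ by (2.2) and send it, with a label, to all out-neighbors.
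3. Forward every other labeled value as soon as it is first received, even if $g_i$ is not yet available.
4. **Output:** once all $n$ values are known, $1/n$ times the representative of $\sum_jm_j$ in $[-\Lambda/2,\Lambda/2)^d$.

**Algorithm 2** Private optimal gradient method, at agent $i$

1. **Initialization:** $x_0=z_0=0$. The sub-states for iteration $k$ are exchanged in round $k$, where round $0$ is a preliminary exchange of keys.
2. For $k=0,1,\dots$, compute $y_k=(1-\alpha_k)z_k+\alpha_kx_k$ and call Algorithm 1 with input $\nabla f_i(y_k)$.
3. As soon as the output $\bar g_k$ is available, set
$$x_{k+1}=y_k-\frac{\bar g_k}L,\qquad z_{k+1}=(1-q\gamma_k)z_k+q\gamma_ky_k-\frac{\gamma_k}L\bar g_k,\tag{3.2}$$
and start iteration $k+1$ without waiting for the other agents.
4. **Output:** at time $T$, the latest $z_k$.

If no preliminary exchange is allowed, the whole run is delayed by one round.

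Algorithm 1 sends $n$ vectors over each link per call. Its *tree version* uses less bandwidth. Fix a root and shortest-path trees to and from it, and let all agents start together. One round is used to exchange the sub-states. In the next $D$ rounds the $m_i$ are added along the tree to the root, with an agent at depth $l\ge1$ sending its subtree sum in the $(D-l+1)$th of these rounds. In the last $D$ rounds the total travels from the root to all agents.

### 3.2. Convergence analysis

**Lemma 2.** *[14, Theorem 3] Let $f$ be $L$-smooth and $\mu$-strongly convex. If $\bar g_l=\nabla f(y_l)$ for all $l<k$, then the iterates (3.2) satisfy $\|z_k-x^*\|\le E_k(q)\|x^*\|$. Moreover, $E_k(q)\le q^{-1/2}(1-\sqrt q)^k$.*

**Theorem 1.** *Let Assumptions 1–3 hold and $\|x^*\|\le R$.*

*1) Suppose that each agent $i$ starts Algorithm 1 at time $s_i$ and that $\|\frac1n\sum_ig_i\|\le LR$. Then agent $j$ obtains exactly $\frac1n\sum_ig_i$ at time $\max_i(s_i+\operatorname{dist}(i,j))$.*

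*2) After $T$ rounds of Algorithm 2, every agent $i$ satisfies*
$$\|\hat x_i-x^*\|\le E_{N(T)}(q)\,\|x^*\|.$$

*3) The tree version sends at most one vector per link per round. For $k\ge1$, it reaches the bound $E_k(q)\|x^*\|$ at all agents in $(2D+1)k<4t_k$ rounds.*

*Proof.* (1) Each $r_{ij}$ occurs in $\sum_im_i$ once with each sign, so $\sum_im_i=\sum_ig_i$ in $\mathbb G$. The coordinates of $\sum_ig_i$ are at most $nLR<\Lambda/2$ in absolute value, so decoding is exact. The value $m_i$ first reaches $j$ at time $s_i+\operatorname{dist}(i,j)$.

(2) We show by induction that all agents compute the iterates of Lemma 2 and that $\|x_k-x^*\|\le R$. Given this up to index $k$, Lemma 2 yields $\|z_k-x^*\|\le R$. Hence $\|y_k-x^*\|\le R$ and $\|\nabla f(y_k)\|\le LR$. Part (1) gives $\bar g_k=\nabla f(y_k)$. A gradient step of size $1/L$ does not increase the distance to $x^*$, so $\|x_{k+1}-x^*\|\le R$.

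Let $t_k(j)$ be the largest length of a $k$-step chain ending at $j$. Then $k\le t_k(j)\le t_k$ and
$$t_{k+1}(j)=\max_i\big(t_k(i)+\operatorname{dist}(i,j)\big).$$
The sub-states for iteration $k$ are available from time $k$ on. By part (1) and induction, agent $j$ obtains $z_k$ at time $t_k(j)$. By time $T$, every agent has therefore completed at least $N(T)$ iterations, and Lemma 2 applies.

(3) The tree version computes the same sums in $2D+1$ rounds each. Lemma 1 gives $(2D+1)k<4\lambda k\le4t_k$. □

**Remark 1.** Knowledge of $R$ is not essential. Reduction modulo $\Lambda$ can be replaced by the injective homomorphism $g\mapsto(g,\sqrt2\,g)$ from $\mathbb R^d$ into $(\mathbb R/\mathbb Z)^{2d}$. Theorems 1 and 2 then hold, with the same proofs and messages of twice the size, under Assumptions 1–3 alone. The decoding is discontinuous, so this device is only of theoretical use.

### 3.3. Privacy analysis

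We treat the two attacks of [12] together. An *attacker* consists of a set $\mathcal C$ of honest-but-curious agents and a set $\mathcal E_0$ of tapped links. Its *view* is the time-stamped record of the seeds, queries, answers, messages and outputs of the agents in $\mathcal C$, together with everything sent over $\mathcal E_0$, keys included.

The attacker's *blocks* are the components left after deleting $\mathcal C$ and $\mathcal E_0$ from $\mathcal G$. Two instances are *equivalent* for the attacker if they have the same $f_i$ for every $i\in\mathcal C$ and the same $\sum_{i\in K}f_i$ for every block $K$.

**Definition 1.** *An algorithm is $\delta$-sum-private on a class if, for every attacker consisting of one agent and no tapped links, the laws of its views on any two equivalent instances of the class are within total variation distance $\delta$. It is sum-private if $\delta=0$.*

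For an agent that is not a cut agent, equivalent instances are those with the same own cost and the same $f$. The lower bound needs only Definition 1, whereas Algorithm 2 satisfies the corresponding property for all attackers.

**Theorem 2.** *Let Assumption 1 hold. For every attacker and every $T$, the view in Algorithm 2, in either version, has the same law on any two equivalent instances of $\mathcal F$.*

*Proof.* We apply the argument of [7, 8] to all iterations at once. Equivalent instances have the same $f$, and hence the same deterministic points $y_k$. Reveal to the attacker all values $m_i$ and all sub-states on links that are tapped or incident to $\mathcal C$. The timing depends only on $\mathcal G$, so the view is a function of these data and of $(f_i)_{i\in\mathcal C}$.

Condition on the revealed sub-states, whose law is independent of the instance. Fix an iteration $k$ and a block $K$. The contribution of the hidden sub-states to $(m_i)_{i\in K}$ is a continuous homomorphism into
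$$H_K=\Big\{z\in\mathbb G^K:\ \sum_{i\in K}z_i=0\Big\}.$$
It is onto, as one sees by choosing the sub-states on a spanning tree of $K$ from the leaves inward. It therefore maps the uniform law to the uniform law on $H_K$.

Thus $(m_i)_{i\in K}$ is uniform on a coset of $H_K$, which is determined by $\sum_{i\in K}\nabla f_i(y_k)$ and the revealed sub-states. Different blocks and iterations use independent hidden sub-states. For $i\in\mathcal C$, the value $m_i$ is determined by $\nabla f_i(y_k)$ and the revealed sub-states. The joint law is consequently the same on both instances. □

**Remark 2.** Suppose two honest agents $i,j$ share an untapped link. Replacing $(f_i,f_j)$ by $(f_i+h,f_j-h)$ leaves the law of the entire view unchanged, for every function $h$ that keeps the instance in $\mathcal F$. Linear functions $h$ give the unbounded ambiguity considered in [12, Theorem 2].

### 3.4. Optimality analysis

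**Lemma 3.** *For $k\ge1$,*
$$A_k=\min_{q<b<1}\frac{1+bA_{k-1}}{(b-q)(1-b)}.\tag{3.3}$$
*Moreover, $E_k(q)\ge(1-\sqrt q)^k$.*

*Proof.* The minimum $A$ is attained at an interior point, which is a double root of
$$Ab^2-\big((1+q)A-A_{k-1}\big)b+1+qA.$$
The discriminant vanishes, so
$$(1-q)^2A^2-2\big((1+q)A_{k-1}+2\big)A+A_{k-1}^2=0.$$
The two roots of this equation have product $A_{k-1}^2/(1-q)^2$, and every value of the quotient in (3.3) exceeds $A_{k-1}/(1-q)$. So $A$ is the larger root, which is $A_k$ by (3.1). Taking $b=\sqrt q$ in (3.3) gives
$$(1-\sqrt q)^2(1+qA_k)\le(1-\sqrt q)^2+\sqrt q+qA_{k-1}\le1+qA_{k-1},$$
which proves the last claim. □

The next lemma adapts the hard function of Drori and Taylor [15, Theorem 4]. We add offsets to make it insensitive to small coordinates, as is customary in lower bounds for randomized methods [17], and then smooth it.

**Lemma 4.** *Let $0<\mu<L$, $N\ge0$, $M=N+1$ and $c<E_N(\mu/L)$. There are $\zeta>0$ and a Lipschitz $C^\infty$ function $\phi:\mathbb R^M\to\mathbb R$ with $0\preceq\nabla^2\phi\preceq(L-\mu)I$ such that:*

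*1) the minimizer $\xi^*$ of $\frac\mu2\|\xi\|^2+\phi(\xi)$ satisfies $\|\xi^*\|=R$ and $\xi_M^*>cR$;*

*2) for $1\le k\le M$, if $|\xi_j|\le\zeta$ for all $j\ge k$, then $\phi(\xi)=\phi(\xi_1,\dots,\xi_k,0,\dots,0)$.*

*Proof.* First take $L=1$, $\mu=q$, and put $\ell=1-q$. For $k\le N$ let $b_k$ attain (3.3), and set $b_M=q$. Define a unit vector $a\in\mathbb R^M$ with positive entries by
$$b_{k+1}a_{k+1}^2=(b_k-q)(1-b_k)a_k^2,\qquad1\le k\le N.$$
By (3.3) and induction, $\sum_{j\le k}a_j^2=A_kb_{k+1}a_{k+1}^2$ for $0\le k\le N$. Taking $k=N$ gives $a_M=E_N(q)$.

Define
$$p_k=-q\sum_{j<k}a_j\mathbf e_j-b_ka_k\mathbf e_k,\qquad c_1=0,\qquad c_{k+1}=c_k+\frac{b_k(b_k-q)a_k^2}\ell.$$
Then $\|p_k\|\le1$, $p_M=-qa$, and $c_k$ is increasing. For $\tau\ge0$ let
$$\psi_\tau^k(y)=\max_{j\le k}\,(p_j^Ty-c_j-j\tau),\qquad\phi_\tau^k(\xi)=\min_y\Big\{\psi_\tau^k(y)+\frac\ell2\|y-\xi\|^2\Big\}.$$
The Moreau envelope $\phi_\tau^k$ is convex, $1$-Lipschitz and $\ell$-smooth, and it depends only on $\xi_1,\dots,\xi_k$. A point $y$ attains the minimum exactly when $y=\xi-p/\ell$ for some $p\in\partial\psi_\tau^k(y)$, and then $p=\nabla\phi_\tau^k(\xi)$.

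*The minimizer.* We have
$$(p_{k+1}-p_k)^Ta=(b_k-q)a_k^2-b_{k+1}a_{k+1}^2=\ell(c_{k+1}-c_k).$$
So all affine pieces of $\psi_0^M$ are equal at $a/\ell=a-p_M/\ell$. Hence $\nabla\phi_0^M(a)=p_M=-qa$, and $a$ minimizes $\frac q2\|\xi\|^2+\phi_0^M(\xi)$.

*Small coordinates.* Let $\tau>0$ and $\zeta=\tau/(4\sqrt M)$, and suppose $|\xi_j|\le2\zeta$ for all $j\ge k$. Let $y=\xi-p/\ell$ attain the minimum defining $\phi_\tau^k(\xi)$. Since $p$ is a convex combination of $p_1,\dots,p_k$, its $k$th coordinate lies in $[-b_ka_k,0]$ and its later coordinates vanish. For $j>k$, the first $k-1$ coordinates of $p_j-p_k$ vanish and the $k$th equals $(b_k-q)a_k$. Therefore
$$(p_j-p_k)^Ty\le4\sqrt M\zeta+\frac{b_k(b_k-q)a_k^2}\ell\le(j-k)\tau+c_j-c_k.$$
Thus $\psi_\tau^M(y)=\psi_\tau^k(y)$. As $\psi_\tau^M\ge\psi_\tau^k$ everywhere, it follows that $\phi_\tau^M(\xi)=\phi_\tau^k(\xi)$.

*Smoothing and scaling.* Let $\phi$ be the convolution of $\phi_\tau^M$ with a smooth probability density supported in the ball of radius $\zeta$. It has the required regularity and satisfies (2). Since $|\phi-\phi_0^M|\le M\tau+\zeta$, strong convexity shows that $\xi^*\to a$ as $\tau\to0$. Choose $\tau$ so that $\xi_M^*/\|\xi^*\|>c$. Finally, with $r=R/\|\xi^*\|$, replace $\phi$ by $Lr^2\phi(\cdot/r)$ and $\zeta$ by $r\zeta$. □

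**Theorem 3.** *Let Assumption 1 hold, and let $T\ge0$, $N=N(T)$ and $0<\varepsilon<1$. Consider either of the following settings:*

*(a) $n\ge4$, the class $\mathcal F$, and $\bar L=L$;*

*(b) $n\ge3$, the class $\mathcal F^+$, and $\bar L=L-2(L-\mu)/n$.*

*There is $C=C(n,\mu,L,R,N,\varepsilon)$ such that the following holds whenever $d\ge C\log(Q+2)$. For every $T$-round first-order algorithm that is $\delta$-sum-private on the class, there are an instance in the class and an agent $i$ with*
$$\Pr\Big(\|\hat x_i-x^*\|\ge(1-\varepsilon)R\,E_N(\mu/\bar L)\Big)\ge1-(N+1)\delta-\varepsilon.$$

By Assumption 3, one agent carries only a $1/n$ share of the curvature, so the hard function cannot be stored at a few distant agents. Instead, we tilt its undiscovered directions slightly and store only the resulting difference at a distant agent. An observer cannot detect the tilt until information from that agent arrives. By privacy, it cannot detect the tilt when the tilted function is spread over the network either. But in that instance, any point correlated with a tilted direction is also correlated with the tilt. This correlation test is similar in spirit to tracing attacks in differential privacy [18].

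*Proof.* Put $M=N+1$ and $c=(1-\varepsilon)E_N(\mu/\bar L)$. The constants chosen in Steps 1 and 2 do not depend on $d$, $Q$ or the algorithm.

**Step 1: the objective.** Choose $\eta>0$ so small that $\mu'=\mu+2\eta$ and $L'=\bar L-2\eta$ satisfy $\mu'<L'$ and $E_N(\mu'/L')>c$. Take $\phi$ and $\xi^*$ from Lemma 4 for $\mu',L'$. Choose $\zeta>0$ so that property (2) of that lemma holds with threshold $3\zeta$ and $\xi_M^*-\zeta\ge cR$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $B>2R$ and a $d\times M$ frame $U=[u_1,\dots,u_M]$, put
$$\chi_B(x)=\chi(\|x\|^2/B^2),\qquad F_U(x)=\frac{\mu'}2\|x\|^2+\chi_B(x)\phi(U^Tx).$$
With $\phi$ and its derivatives evaluated at $U^Tx$,
$$\nabla^2F_U=\mu'I+\chi_BU\nabla^2\phi\,U^T+\nabla\chi_B(U\nabla\phi)^T+(U\nabla\phi)\nabla\chi_B^T+\phi\,\nabla^2\chi_B.\tag{3.4}$$
On the ball $\|x\|\le B$ we have $|\phi|=O(B)$, $\|\nabla\phi\|=O(1)$, $\|\nabla\chi_B\|=O(1/B)$ and $\|\nabla^2\chi_B\|=O(1/B^2)$, uniformly in $d$ and $U$. Hence the last three terms of (3.4) are $O(1/B)$. Fix $B$ so large that
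$$(\mu+\eta)I\preceq\nabla^2F_U\preceq(\bar L-\eta)I.\tag{3.5}$$
The point $U\xi^*$ has norm $R<B/2$ and is stationary, so it is the minimizer of $F_U$.

The functions $\phi$, $\nabla\phi$ and $\nabla^2\phi$ are bounded and Lipschitz on the ball of radius $B$ in $\mathbb R^M$. By (3.4), there is a constant $C_1$ such that, for all frames $U,U'$ and all $x$,
$$\|\nabla^2F_U(x)-\nabla^2F_{U'}(x)\|\le C_1\|U-U'\|.\tag{3.6}$$
Fix $\theta\in(0,1)$ with $nC_1\theta\le\eta$ and $B\theta\le\zeta$, and put $\sigma=\frac12\zeta\sin\theta$.

**Step 2: the instances.** Take a chain $v_0,\dots,v_M$ of length $t_M>T$, and set $v_{M+1}=v_{M-1}$. By Lemma 1, consecutive agents are distinct and none is a cut agent. Let $s_k$ be the length of $v_0,\dots,v_k$, so that $s_0=0$ and $s_M>T$.

Let $f^\circ(x)=\frac\beta2\|x\|^2$, with $\beta=L-\eta$ in setting (a) and $\beta=\mu+\eta$ in setting (b). For $0\le k\le M$, define the instance $\mathcal I_k(U)$ by
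$$f_{v_k}=f_{v_{k+1}}=f^\circ,\qquad f_i=\frac{nF_U-2f^\circ}{n-2}\quad\text{for all other }i.$$
Its average is $F_U$. By (3.5), the Hessians of the other costs have eigenvalues in $[-2L/(n-2),L]\subset[-L,L]$ in setting (a). In setting (b), they have eigenvalues in $[\mu,(n\bar L-2\mu)/(n-2)]=[\mu,L]$. So $\mathcal I_k(U)$ belongs to the class.

Suppose $\|U-U'\|\le\theta$, and replace the cost of $v_k$ in $\mathcal I_k(U)$ by
$$f^\circ+n(F_{U'}-F_U).\tag{3.7}$$
By (3.6), its Hessian has eigenvalues in $[\beta-\eta,\beta+\eta]\subset[\mu,L]$. The new average is $F_{U'}$, so this instance also belongs to the class.

**Step 3: the inductive claim.** Count an agent's output as one more query, made at time $T$. In any run, let $X_k$ be the set of points of norm less than $B$ queried by $v_k$ at times $t<s_k$. Let $U$ be a uniformly random frame, independent of the seeds. For $1\le k\le M$, let $P_k$ be the probability, in the run on $\mathcal I_k(U)$, that
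$$|u_j^Tx|>\zeta\quad\text{for some }x\in X_k\text{ and some }j\ge k.\tag{3.8}$$
Since $X_0$ is empty, we take this event to be empty for $k=0$, so $P_0=0$. We claim that
$$P_{k+1}\le P_k+\delta+2\omega,\qquad\omega=2M(Q+1)\exp\Big(-\frac{(d-M)\sigma^2}{2B^2}\Big).\tag{3.9}$$
We use the spherical cap bound [19, Lemma 2.2]: if $w$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|x\|\le B$, then
$$\Pr(|w^Tx|>\sigma)\le2e^{-m\sigma^2/(2B^2)}.\tag{3.10}$$

**Step 4: proof of the claim.** Assume $d\ge2M$ and fix $0\le k<M$. Let $[U,W]$ be a uniformly random $d\times2M$ frame, with $W=[w_1,\dots,w_M]$. Define $[U',W']$ by keeping $u_j,w_j$ for $j\le k$ and setting
$$u_j'=u_j\cos\theta+w_j\sin\theta,\qquad w_j'=-u_j\sin\theta+w_j\cos\theta\qquad(j>k).$$
This is right multiplication by a fixed orthogonal matrix, so $[U',W']$ is also uniform. Moreover, $\|U-U'\|\le\theta$ and
$$w_j=u_j'\sin\theta+w_j'\cos\theta\qquad(j>k).\tag{3.11}$$
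Consider three runs with the same seeds:

- Run 1 is on $\mathcal I_k(U)$.
- Run 2 is on $\mathcal I_k(U)$ with the cost of $v_k$ replaced by (3.7).
- Run 3 is on $\mathcal I_{k+1}(U')$.

Let $Z_l$ be the event that, in Run $l$, $|w_j^Tx|>\sigma$ for some $x\in X_{k+1}$ and some $j>k$.

*Run 1.* This run is determined by $U$ and the seeds. Given these, each $w_j$ is uniform on the unit sphere orthogonal to $U$. By (3.10) and a union bound, $\Pr(Z_1)\le\omega$.

*Run 2.* Suppose (3.8) does not occur in Run 1, and let $x$ be queried there by $v_k$ before time $s_k$. If $\|x\|\ge B$, then $\chi_B$ vanishes near $x$. Otherwise, for all $j\ge k$,
$$|u_j^Tx|\le\zeta,\qquad|u_j'^Tx|\le\zeta+B\theta\le2\zeta.$$
The first $k$ columns of $U$ and $U'$ agree, so Lemma 4(2) shows that $\phi(U^T\cdot)=\phi(U'^T\cdot)$ near $x$. In both cases $F_U=F_{U'}$ near $x$. Hence the modified cost gives the same answers to all these queries.

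It follows that everything an agent $i$ sees or does at times $t<s_k+\operatorname{dist}(v_k,i)$ is the same in Runs 1 and 2. This is an induction on $t$: every in-neighbor $i'$ of $i$ satisfies $t-1<s_k+\operatorname{dist}(v_k,i')$, so $i$ receives the same messages, and its queries receive the same answers. Taking $i=v_{k+1}$ shows that $X_{k+1}$ is the same in both runs. Therefore
$$\Pr(Z_2)\le P_k+\omega.$$

*Run 3.* For each fixed $[U,W]$, the instances of Runs 2 and 3 belong to the class, have average $F_{U'}$, and give $v_{k+1}$ the cost $f^\circ$. Since $v_{k+1}$ is not a cut agent, they are equivalent for it. The set $X_{k+1}$ is a function of its view. Definition 1, averaged over $[U,W]$, gives
$$\Pr(Z_3)\le P_k+\omega+\delta.$$

Run 3 is determined by $U'$ and the seeds. By (3.10), except with probability $\omega$, we have $|w_j'^Tx|\le\sigma$ for all $x\in X_{k+1}$ and $j>k$. If this holds and $Z_3$ does not occur, then (3.11) gives
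$$|u_j'^Tx|\le\frac{2\sigma}{\sin\theta}=\zeta\qquad(x\in X_{k+1},\ j\ge k+1).$$
Since $U'$ is uniform, this proves (3.9).

**Step 5: conclusion.** By (3.9), $P_M\le M\delta+2M\omega$. Choose $C$ so that $d\ge C\log(Q+2)$ implies $d\ge2M$ and $2M\omega\le\varepsilon$. Then there is a fixed frame $U$ for which, on $\mathcal I_M(U)$, the event (3.8) with $k=M$ has probability at most $M\delta+\varepsilon$.

Suppose that event does not occur, and let $\hat x$ be the output of $v_M$. If $\|\hat x\|\ge B$, then $\|\hat x-x^*\|\ge R\ge cR$. Otherwise $\hat x\in X_M$, because $T<s_M$, and
$$\|\hat x-x^*\|\ge u_M^T(U\xi^*-\hat x)\ge\xi_M^*-\zeta\ge cR.\qquad\square$$

**Corollary 1.** *Let Assumption 1 hold and $n\ge4$. For every $T\ge0$ and every fixed $Q\ge T+1$,*
$$\operatorname{Err}(T):=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \max_i\ \mathbb E\|\hat x_i-x^*\|=R\,E_{N(T)}(q),$$
*where the infimum is over $T$-round first-order algorithms that are sum-private on $\mathcal F$. Algorithm 2 attains this value, and*
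$$\lim_{T\to\infty}\operatorname{Err}(T)^{1/T}=\big(1-\sqrt{\mu/L}\big)^{1/\lambda}.$$

*Proof.* In Algorithm 2 each agent makes at most $T+1$ queries, so Theorems 1 and 2 give the upper bound. Theorem 3(a) with $\delta=0$ and $\varepsilon\to0$ gives the lower bound. Lemmas 2 and 3 give $E_k(q)^{1/k}\to1-\sqrt q$, and Lemma 1 gives $N(T)/T\to1/\lambda$. □

**Remark 3.** The proof applies Definition 1 only to an agent's own time-stamped query points and output. In high dimension, a faster algorithm therefore leaks information about the splitting of $f$ through its iterates, however its messages are masked or encrypted. We do not claim the lower bound for weaker notions of privacy, such as those of [5, 12].

## 4. Numerical example

The numbers below are evaluations of the bounds, not simulations. Take five agents, with links $i\to i+1$ and $j\to i$ for all $j>i$. Then $\operatorname{dist}(i,j)=j-i$ and $\operatorname{dist}(j,i)=1$ for $i<j$, so $D=4$. Two consecutive steps of a chain have total length at most $5$, and alternating between agents $1$ and $5$ is optimal. Hence $\lambda=5/2$. For $L/\mu=4$, Corollary 1 gives the following values.

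| Rounds $T$ | 0–3 | 4 | 5–8 | 9 | 10–13 |
|---|---|---|---|---|---|
| $N(T)$ | 0 | 1 | 2 | 3 | 4 |
| $\operatorname{Err}(T)/R$ | 1 | 0.600 | 0.315 | 0.160 | 0.080 |

The optimal rate is $0.5^{2/5}\approx0.758$ per round. Running the same gradient method with synchronized phases of $D$ rounds gives $0.5^{1/4}\approx0.841$. The guarantee in [12], whose averaging phases last at least $D$ rounds, is no better than $0.8^{1/4}\approx0.946$.

To see the cost of privacy, let $m\ge2$ and $n=m^3$. Attach a path of $m$ agents to a clique of $n-m$ agents, with all links bidirectional, so that $D=m+1$. Consider the class $\mathcal F^+$ with $\kappa=L/\mu\ge m^2$. By Theorem 3(b) and Lemmas 1 and 3, a sum-private algorithm needs
$$\Omega\big(n^{1/3}\sqrt\kappa\,\log(1/\varepsilon)\big)$$
rounds to guarantee error $\varepsilon R$ in high dimension, as $\varepsilon\to0$.

Without privacy, one can use gradient sliding [20]. Suppose $h_1+h_2$ is $\mu$-strongly convex, $h_1$ is convex, each $h_l$ is $L_l$-smooth, and $\mu\le L_2\le L_1$. As $\varepsilon\to0$, that method uses $O(\sqrt{L_l/\mu}\log(1/\varepsilon))$ gradients of $h_l$. Let $h_1$ and $h_2$ be the contributions of the clique and the path to $f$, with $L_1=L$ and $L_2=L/m^2$. The agent at which the path is attached obtains their gradients in $2$ and $2m$ rounds, respectively. Including a final broadcast, the total is $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. On this network, sum-privacy therefore costs a factor $\Omega(n^{1/3})$.

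## 5. Conclusions

For smooth costs with a strongly convex average, we determined the exact high-dimensional minimax error of sum-private first-order optimization on every strongly connected digraph with at least four agents, assuming unrestricted messages and a preliminary key exchange. Exact private averaging followed by an optimal gradient step attains it, provided that each agent proceeds as soon as its average is complete. The exact rate with one vector per link per round remains open, as do the cases of small dimension and of privacy errors of order $1/N(T)$ or larger.
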